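# A SHORT PROOF OF THE FRAME THEOREM FOR RECTILINEAR MULTICRITERIA LOCATION IN $\boldsymbol R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon showed that the efficient set of a location problem with $m$ demand points and rectilinear norm in $\boldsymbol R^3$ is determined by a connected frame, which can be generated in $O(m^4)$ time. We give a short self-contained proof. A weighted majority argument on the three coordinates describes the efficient set by pairs of half-spaces, and the structure of the frame and an efficiency test both follow from this description. Tabulating the test lowers the time to $O(m^3)$, which is optimal in the worst case for listing the edges of the frame.

*Mathematics Subject Classification.* 90B85.
*Key words and phrases.* multicriteria location, rectilinear norm, efficient set, Pareto envelope.

## 1. Introduction.

Let $D\subset\boldsymbol R^3$ be a set of $m\ge2$ demand points. Coordinates are written as superscripts from $J\equiv\{1,2,3\}$, and $\|\boldsymbol x\|_1\equiv|x^1|+|x^2|+|x^3|$. We study the problem

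$$\text{(P)}\qquad \min_{\boldsymbol x\in\boldsymbol R^3}\ \big(\|\boldsymbol x-\boldsymbol d\|_1\big)_{\boldsymbol d\in D}.$$

A point $\boldsymbol y$ *dominates* $\boldsymbol x$ if $\|\boldsymbol y-\boldsymbol d\|_1\le\|\boldsymbol x-\boldsymbol d\|_1$ for all $\boldsymbol d\in D$, with at least one strict inequality. Undominated points are *efficient*, and they form the set $E(D)$. Clearly $D\subset E(D)$.

The planes through the demand points parallel to the coordinate planes form a grid. The main result of Kon [6], which we call the frame theorem, says that the grid edges lying in $E(D)$ form a connected set, that they determine $E(D)$, and that his Frame Generating Algorithm finds them in $O(m^4)$ time. His proof quotes the equivalence between efficiency and optimality for a positively weighted minisum problem. It obtains connectedness by following subdifferentials as the weights vary. It tests efficiency by means of twelve patterns of occupied octants and a table of further conditions.

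The planar problem was solved by Chalmet, Francis and Kolen [2]. Durier and Michelot [4] described efficient points in normed spaces by cones, Durier [5] treated the minisum equivalence for polyhedral gauges, and Kon [7] considered (P) in $\boldsymbol R^n$. The closest work to ours is that of Chepoi and Nouioua [3], who characterized $E(D)$ in $\boldsymbol R^3$ and constructed a compact representation of it in $O(m\log m)$ time. As we recall it, their characterization reduces the problem to its three planar projections; a reduction of this kind also appears in [1]. We have not had the text of [3] at hand, so we cannot compare our argument with theirs line by line.

Our Theorem 1 is a form of that projection description, and we claim neither a new characterization nor a faster algorithm than that of [3]. The contribution is the proof. It rests on one observation: among three weighted coordinates, every strict majority contains a strict majority with at most two members. It uses no minisum problem, duality, subdifferential, planar theorem or list of patterns, and it quotes no earlier result.

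Section 2 proves the half-space description. Section 3 deduces the structure of $E(D)$, section 4 treats the algorithm and completes the frame theorem, and section 5 concludes.

## 2. Efficiency in (P).

This section describes $E(D)$ without reference to distances.

Put $C_j\equiv\{d^j:\boldsymbol d\in D\}$ for $j\in J$. A *grid half-space* is a set $\{\boldsymbol z:z^j\ge c\}$ or $\{\boldsymbol z:z^j\le c\}$ with $c\in C_j$. A pair $(H,K)$ of grid half-spaces, where $H=K$ is allowed, is called a *linked cover* if

$$D\subset H\cup K\qquad\text{and}\qquad D\cap H\cap K\ne\emptyset .$$

**Theorem 1.** *A point $\boldsymbol x\in\boldsymbol R^3$ is efficient if and only if $\boldsymbol x\in H\cup K$ for every linked cover $(H,K)$.*

*Proof.* Suppose that $\boldsymbol x\notin H\cup K$ for some linked cover. From $\boldsymbol x$, take a step of length $\varepsilon>0$ perpendicularly toward $H$ and then a step of the same length perpendicularly toward $K$, with $\varepsilon$ so small that we remain outside $H\cup K$. Each step changes every distance by at most $\varepsilon$. The first shortens the distance to every point of $H$ by $\varepsilon$, and the second does the same for $K$. So no distance to a demand point increases overall, and the distance to a point of $D\cap H\cap K$ decreases. Hence $\boldsymbol x$ is dominated.

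Conversely, let $\boldsymbol y$ dominate $\boldsymbol x$. After reflecting coordinates, we may assume that $\boldsymbol y\ge\boldsymbol x$ componentwise. For $S\subset J$ and $\boldsymbol d\in D$, put

$$w(S)\equiv\sum_{j\in S}(y^j-x^j),\qquad S(\boldsymbol d)\equiv\{j\in J:d^j>x^j\}.$$

The difference $|x^j-d^j|-|y^j-d^j|$ is at most $y^j-x^j$, and it equals $-(y^j-x^j)$ when $j\notin S(\boldsymbol d)$. Summing over $j$ gives

$$\|\boldsymbol x-\boldsymbol d\|_1-\|\boldsymbol y-\boldsymbol d\|_1\le 2w(S(\boldsymbol d))-w(J).$$

Thus $w(S(\boldsymbol d))\ge w(J)/2>0$ for all $\boldsymbol d\in D$, and $w(S(\boldsymbol d_*))>w(J)/2$ for some $\boldsymbol d_*\in D$.

There are $j,k\in S(\boldsymbol d_*)$, possibly equal, with $w(\{j,k\})>w(J)/2$. Indeed, if $S(\boldsymbol d_*)$ has at most two elements, take all of them. Otherwise discard a lightest one, which leaves at least two thirds of $w(J)$.

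Every $S(\boldsymbol d)$ meets $\{j,k\}$, since the weights of these two sets add up to more than $w(J)$. In other words, each demand point satisfies $d^j>x^j$ or $d^k>x^k$, and $\boldsymbol d_*$ satisfies both. Let $a$ be the least element of $C_j$ greater than $x^j$, and $b$ the least element of $C_k$ greater than $x^k$. Then $\{\boldsymbol z:z^j\ge a\}$ and $\{\boldsymbol z:z^k\ge b\}$ form a linked cover that misses $\boldsymbol x$. □

For $\boldsymbol x\in\boldsymbol R^3$ and $j\in J$, put

$$A_j(\boldsymbol x)\equiv\{\boldsymbol d\in D:d^j>x^j\},\qquad A_{-j}(\boldsymbol x)\equiv\{\boldsymbol d\in D:d^j<x^j\}.$$

**Corollary 1.** *A point $\boldsymbol x$ is dominated if and only if there are $p,q\in\{\pm1,\pm2,\pm3\}$, possibly equal, such that*

$$A_p(\boldsymbol x)\cup A_q(\boldsymbol x)=D\qquad\text{and}\qquad A_p(\boldsymbol x)\cap A_q(\boldsymbol x)\neq\emptyset.\tag{1}$$

*In particular, the efficiency of a point can be decided in $O(m)$ time.*

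*Proof.* If a grid half-space misses $\boldsymbol x$, its demand points all lie in one set $A_p(\boldsymbol x)$. Conversely, each nonempty $A_p(\boldsymbol x)$ is the set of demand points in some grid half-space that misses $\boldsymbol x$. Now apply Theorem 1. □

**Remark 1.** The proof of Theorem 1 also works in the plane, and a linked cover involves at most two coordinates. Hence $\boldsymbol x$ is efficient exactly when each of its projections to the three coordinate planes is efficient for the projected demand points. This is the description mentioned in section 1.

**Remark 2.** Theorem 1 fails in $\boldsymbol R^4$. Let $D$ consist of $(1,1,1,1)^T$ and the six vectors with two entries $1$ and two entries $-1$. The first point dominates the origin. However, two grid half-spaces that miss the origin either are disjoint or both miss one of the six vectors.

## 3. Structure of the efficient set.

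We now show that $E(D)$ is determined by its grid points, and that these are joined by monotone paths.

We use the terminology of [6]. The elements of $I\equiv C_1\times C_2\times C_3$ are the *intersection points*. A *box* is a product $F^1\times F^2\times F^3$ in which each $F^j$ is either a single element of $C_j$ or the closed interval between two consecutive elements. A one-dimensional box will be called an *edge*, and its ends are *adjacent*. The *frame* of $E(D)$ is the union of the edges contained in $E(D)$.

**Corollary 2.** (i) *An axis-parallel segment with efficient ends lies in $E(D)$.*

(ii) *$E(D)$ is the union of the boxes all of whose vertices are efficient.*

*Proof.* (i) Let $(H,K)$ be a linked cover. Each of $H$ and $K$ meets an axis-parallel line in the empty set, a ray or the whole line. If they give opposite rays, then they bound the same coordinate, and the rays overlap because $H\cap K\ne\emptyset$. So $H\cup K$ always meets the line in a convex set, and Theorem 1 applies.

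(ii) A box with efficient vertices lies in $E(D)$, by (i) applied to one coordinate at a time. Conversely, let $\boldsymbol x\in E(D)$. The linked covers with $H=K$ give $\min C_j\le x^j\le\max C_j$ for all $j$, so there is a smallest box $Q$ containing $\boldsymbol x$. Every grid half-space that contains $\boldsymbol x$ contains $Q$. Hence $Q\subset E(D)$ by Theorem 1. □

The next proof steps in a direction that has the most demand points ahead. It adapts the familiar device of crossing an extremal half-space in a median graph or cube complex (see, for example, [8]).

**Theorem 2.** *Any two distinct points $\boldsymbol x,\boldsymbol y\in E(D)\cap I$ are joined by a path of edges in $E(D)$ along which every coordinate is monotone.*

*Proof.* After reflecting coordinates, we may assume that $\boldsymbol x\le\boldsymbol y$. Among the indices $j$ with $x^j<y^j$, choose one for which $|A_j(\boldsymbol x)|$ is largest. Obtain $\boldsymbol x'$ from $\boldsymbol x$ by raising $x^j$ to the next element of $C_j$, so that $\boldsymbol x\le\boldsymbol x'\le\boldsymbol y$. It suffices to show that $\boldsymbol x'$ is efficient. The edge $[\boldsymbol x,\boldsymbol x']$ then lies in $E(D)$ by Corollary 2(i), and we repeat the step until $\boldsymbol y$ is reached.

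Suppose that a linked cover $(H,K)$ misses $\boldsymbol x'$. By Theorem 1, both $\boldsymbol x$ and $\boldsymbol y$ lie in $H\cup K$, say with $\boldsymbol x\in H$. As $\boldsymbol x'\notin H$, we have $H=\{\boldsymbol z:z^j\le x^j\}$, and therefore $\boldsymbol y\in K$. As $\boldsymbol x'\notin K$ and $\boldsymbol x\le\boldsymbol x'\le\boldsymbol y$, we have $K=\{\boldsymbol z:z^k\ge c\}$ for some $k$ and $c$ with $x^k<c\le y^k$. The two conditions on a linked cover now give

$$A_j(\boldsymbol x)=D\setminus H\ \subsetneq\ D\cap K\ \subset\ A_k(\boldsymbol x),$$

contrary to the choice of $j$. □

## 4. Algorithm to generate the frame.

In this section we complete the proof of the frame theorem. Comparisons of coordinates and array accesses are counted as unit operations.

Split $I$ into layers $V_1,\dots,V_s$ in increasing order of the third coordinate. Each layer contains a demand point. The following is the search of [6], with Corollary 1 as its efficiency test.

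**The Frame Generating Algorithm**

**Step 0.** Sort $C_1,C_2,C_3$. Set $T=\emptyset$ and $r=1$.

**Step 1.** Mark one demand point of $V_r$.

**Step 2.** While $V_r$ has a marked point $\boldsymbol x$ that has not been processed, process it as follows. Test each point $\boldsymbol x'$ adjacent to $\boldsymbol x$ in $V_r$ or, if $r<s$, in $V_{r+1}$. Whenever $\boldsymbol x'$ is efficient, add $[\boldsymbol x,\boldsymbol x']$ to $T$, and also mark $\boldsymbol x'$ if it lies in $V_r$.

**Step 3.** If $r=s$, output $T$. Otherwise increase $r$ by one and return to Step 1.

The version in [6] avoids some tests. It stores earlier answers, and when $\boldsymbol x'$ is dominated it also records as dominated the intersection points beyond $\boldsymbol x'$ on the ray from $\boldsymbol x$. These records are correct by Corollary 2(i) and cost $O(m)$ time per test. They therefore affect neither the output nor the $O(m^4)$ bound below.

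**Theorem 3.** *Let $D$ be any set of $m\ge2$ points in $\boldsymbol R^3$.*

(i) *The frame of $E(D)$ is connected, and $E(D)$ is the union of the boxes whose vertices all lie on the frame.*

(ii) *The Frame Generating Algorithm outputs the frame in $O(m^4)$ time. The boxes of $E(D)$ can then be listed in $O(m^3)$ time.*

(iii) *If the test is tabulated in advance, the total time is $O(m^3)$. In the worst case the frame has $\Omega(m^3)$ edges.*

*Proof.* (i) The set $E(D)\cap I$ contains $D$, so it has at least two points. By Theorem 2, the frame contains all of them and is connected. The rest is Corollary 2(ii).

(ii) Marked points are efficient, so every edge added to $T$ belongs to the frame by Corollary 2(i). A monotone path between two points of $V_r$ stays in the plane of $V_r$. Hence, by Theorem 2, every efficient point of $V_r$ is marked and processed. Each edge of the frame is therefore added: an edge within a layer from either end, and an edge between layers from its lower end.

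At most $m^3$ points are processed. Each needs at most five tests, and a test takes $O(m)$ time by Corollary 1. This gives $O(m^4)$. Finally, there are $O(m^3)$ boxes, and each is decided by the marks on its at most eight vertices.

(iii) For $j<k$, whether (1) holds for some $p,q\in\{\pm j,\pm k\}$ depends only on $(x^j,x^k)$. Record the answers in three tables indexed by $C_j\times C_k$. These have $O(m^2)$ entries, each computed in $O(m)$ time. A test now consists of three look-ups, so Steps 0–3 take $O(m^3)$ time.

For the last claim, let $D$ consist of the eight corners of $[0,n]^3$ and the points $(i,i,i)^T$ for $i=1,\dots,n-1$, so that $m=n+7$. By Corollary 2(i) the whole cube is efficient. Its frame has $3n(n+1)^2$ edges. □

**Remark 3.** The summary diagram of [6] represents the eight closed octants at $\boldsymbol x\in I$ by the vertices of a cube, and dots those that contain a demand point. For such $\boldsymbol x$, condition (1) forces $|p|\ne|q|$. Its first half then says that a closed wedge formed by two neighbouring octants contains no demand point. So one rule takes the place of the twelve patterns and the table: *$\boldsymbol x$ is dominated exactly when some edge of the cube has both ends undotted and the opposite open wedge contains a demand point.*

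As an illustration, take the data of [6]: $\boldsymbol d_1=(3,0,4)^T$, $\boldsymbol d_2=(4,2,0)^T$, $\boldsymbol d_3=(2,1,3)^T$, $\boldsymbol d_4=(0,4,5)^T$ and $\boldsymbol d_5=(1,5,2)^T$. Writing $i$ for $\boldsymbol d_i$, at the point $(3,2,1)^T$ we have

$$A_1=A_{-3}=\{2\},\quad A_{-1}=\{3,4,5\},\quad A_2=\{4,5\},\quad A_{-2}=\{1,3\},\quad A_3=\{1,3,4,5\}.$$

Only $\{2\}$ and $\{1,3,4,5\}$ together cover $D$. They are disjoint, so the point is efficient. At the adjacent point $(2,2,1)^T$, the sets $A_1=\{1,2\}$ and $A_3=\{1,3,4,5\}$ satisfy (1). That point is indeed dominated by $(3,2,2)^T$: the two distance vectors are $(6,3,3,8,5)$ and $(4,3,3,8,5)$.

## 5. Conclusions.

For the rectilinear norm in $\boldsymbol R^3$, the efficient set is the intersection of the sets $H\cup K$ over all linked covers. The decomposition into boxes, the monotone paths and the linear-time efficiency test each follow from this in a few lines. Together they prove the frame theorem of [6], with no general position assumption. The structural argument uses the dimension only in passing from a strict majority of coordinates to one with at most two members, and Remark 2 shows that the description by pairs does not extend to $\boldsymbol R^4$.

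## References

[1] A. Bou-Rabee and P. S. Morfe, *Hamilton–Jacobi scaling limits of Pareto peeling in 2D*, arXiv:2110.06016.

[2] L. G. Chalmet, R. L. Francis and A. Kolen, *Finding efficient solutions for rectilinear distance location problems efficiently*, Eur. J. Oper. Res., **6** (1981), 117–124.

[3] V. Chepoi and K. Nouioua, *Pareto envelopes in $\boldsymbol R^3$ under $l_1$ and $l_\infty$ distance functions*, Proc. 23rd Annual Symposium on Computational Geometry, ACM (2007).

[4] R. Durier and C. Michelot, *Sets of efficient points in a normed space*, J. Math. Anal. Appl., **117** (1986), 506–528.

[5] R. Durier, *On Pareto optima, the Fermat–Weber problem, and polyhedral gauges*, Math. Programming, **47** (1990), 65–79.

[6] M. Kon, *Efficient solutions of multicriteria location problems with rectilinear norm in $\boldsymbol R^3$*, Scientiae Mathematicae Japonicae (2001).

[7] M. Kon, *Efficient solutions of multicriteria location problems with rectilinear norm* (in Japanese), RIMS Kôkyûroku, **1297**.

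[8] M. Sageev, *Ends of group pairs and non-positively curved cube complexes*, Proc. London Math. Soc., **71** (1995), 585–617.
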